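# Approximation Schemes for Clustering Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Wasserstein $k$-means, the data are $n$ probability distributions on $\mathbb R^d$ with at most $s$ atoms each. The task is to choose $k$ center distributions, of unrestricted support, minimizing the sum of squared 2-Wasserstein distances from the data to the nearest centers. For every fixed $k$ we give a randomized polynomial time approximation scheme (PTAS), with $d$ and $s$ part of the input. To our knowledge, no ratio below 2 was known for any $k\ge2$. We also obtain a randomized PTAS, for fixed $k$, for $k$-median under the earth mover's distance over an arbitrary finite metric.

At fixed accuracy, the first scheme takes $nd\,(2s)^{O(k\log 2k)}$ operations, up to a factor polynomial in the bit precision. Under the randomized Gap Exponential Time Hypothesis this is nearly optimal, even in $\mathbb R^3$: the exponent cannot be $o(k)$ for any ratio below $1+1/e$, nor $o(\log k)$ for any ratio below 2.

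## 1 Introduction

**Problem statement and motivation.** Images, documents and cell populations are often represented by weighted point sets, and compared by the cost of transporting one onto another. Clustering such data around $k$ barycenters is known as Wasserstein $k$-means, or D2-clustering [15, 18, 19].

By a *measure* we mean a probability distribution of finite support. Given a ground distance $D$ and a fixed integer $z\ge1$, the transportation cost between measures $x$ and $y$ is
$$\delta(x,y)=\min_\pi\sum_{u,w}\pi(u,w)D(u,w)^z,$$
where $\pi$ ranges over the couplings of $x$ and $y$. The input is a list $V$ of $n$ measures. We seek a partition $C_1,\dots,C_k$ of $V$ and measures $c_1,\dots,c_k$ minimizing $\sum_i\sum_{x\in C_i}\delta(x,c_i)$. There are two kinds of instances.

- In an *$\ell_2^2$ instance*, the ground space is Euclidean $\mathbb R^d$ and $z=2$. Each input has at most $s$ atoms. The centers may have any number of atoms, anywhere.
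- In a *metric instance*, the ground space is a given finite metric space $\Omega$, which supports both the inputs and the centers. For $z=1$, $\delta$ is the earth mover's distance.

Fernandez de la Vega, Karpinski, Kenyon and Rabani [9] gave a near-linear time scheme for $\ell_2^2$ instances with $s=1$. This is ordinary $k$-means, which they call $\ell_2^2$ $k$-Median. Their proof rests on a lemma in the style of Maurey: a constant number of members of a cluster nearly determine its center. They suggested that the lemma might serve in other settings. We determine what becomes of both the lemma and the scheme when points are replaced by distributions.

**Our results.** For $0<\epsilon\le1/2$ we compute, with probability at least $3/4$, a $(1+\epsilon)$-approximate solution in time
$$nd\,(2s)^{O(\epsilon^{-5}k\log(k/\epsilon))}\qquad\text{or}\qquad n\,(2|\Omega|)^{O(\epsilon^{-2z}k\log(k/\epsilon))}$$
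for $\ell_2^2$ and metric instances respectively (Theorem 10). The model of computation is given below. For fixed $k$, a randomized PTAS for unrestricted centers in $\mathbb R^d$ and any fixed $z$ follows (Corollary 11).

The main step is a sampling theorem. In an $\ell_2^2$ instance, $O(\epsilon^{-5}\log 2s)$ random members of a cluster yield, with constant probability, a short list containing a $(1+\epsilon)$-approximate barycenter (Theorem 8). The bound does not depend on the dimension, the size of the cluster or the spread of the atoms. The logarithm is necessary, unconditionally: in $\mathbb R^3$, every ratio below 2 requires $\Omega(\log s)$ samples (Theorem 15).

The growth of the exponent with $k$ is also necessary. Assume randomized Gap-ETH, and consider $\ell_2^2$ instances in $\mathbb R^3$. Then ratio $1+1/e-\epsilon$ cannot be attained in time $f(k)(ns)^{o(k)}$, and ratio $2-\epsilon$ cannot be attained in time $f(k)(ns)^{o(\log k)}$ (Theorem 17). Ratio $2+\epsilon$ is attainable in time $f(k,\epsilon)\,nd\,s^{O(1)}$ (Proposition 12). Under this hypothesis, 2 is therefore the exact threshold for fixed-parameter algorithms.

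**Related work.** For points, the scheme of [9] was improved to linear time by Kumar, Sabharwal and Sen [14], and Karthik and Minzer [13] give conditional lower bounds. The metric min-sum problem of [9] now has a fixed-parameter scheme as well [12]. Ackermann, Blömer and Sohler [1] extended [14] to every dissimilarity for which a sample of constant size determines a good center. Theorem 15 shows that transportation costs lack this property.

For distributions, worst-case work has concentrated on $k=1$, the barycenter problem of Agueh and Carlier [2]. It is polynomial in fixed dimension [3] and NP-hard in general [4]. Borgwardt [7] gave a 2-approximation, and Wang and Xie [17] recently gave a PTAS. Stochastic mirror descent has been applied to barycenters of fixed support, with an additive error that scales with the largest ground cost [8]. The coresets of [11] have size polynomial in the support size, which is too large for enumerating partitions.

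For $k\ge2$ there are heuristics [15, 18] and recovery guarantees for well-separated Gaussian data [19]. The best worst-case guarantee we know for fixed $k$ is the factor 2 obtained by choosing the centers among the inputs.

Our lower bounds use chains of closely spaced atoms. This device is due to Andoni, Naor and Neiman [5], who used it to embed snowflakes of finite metrics into Wasserstein space over $\mathbb R^3$. Their theorem controls distances between the embedded measures. We must also control distances to every possible center.

**Notations.** For a sublist $C$ of $V$, write $\delta(C,c)=\sum_{x\in C}\delta(x,c)$ and $\mathrm{cost}(C)=\min_c\delta(C,c)$. An optimal partition is denoted $C_1^*,\dots,C_k^*$, and its cost is $OPT$. Samples are uniform and independent. Hidden constants may depend on $z$.

The input is rational. Time bounds count arithmetic operations. They omit a factor, due to linear programming, that is polynomial in the bit length of one mass or one ground cost.

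**Comments.** The optimum can be tiny compared with the ground costs, so an additive guarantee is of no use. Moreover, $\delta(x,c)$ has no useful Lipschitz bound as a function of the masses of $c$. Lemmas 5 and 6 remove both obstacles. We describe a center by how it spends a transportation budget, starting from one member of the cluster. In these coordinates all relevant centers lie in a simplex, and $\delta(x,\cdot)$ is within a factor $1+\epsilon$ of a convex function whose Lipschitz constant is proportional to the budget. Multiplicative weights then needs logarithmically many samples. That many samples fall in a given large cluster with inverse polynomial probability.

A factor $\log k$ remains between the upper and lower bounds on the exponent. We also do not know whether the lower bounds hold in the plane.

## 2 Properties of the Transportation Cost

We use two standard facts: $\delta^{1/z}$ is a metric, and $\delta(x,c)$ is convex in the masses of $c$. Throughout Sections 2 and 3, $0<\eta\le1/2$ and $\Lambda=(2z/\eta)^{z-1}$.

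**Proposition 1.**

1. For all measures $x,c,c'$, we have $\delta(x,c)\le(1+\eta)\delta(x,c')+\Lambda\,\delta(c,c')$.
2. A random member $r$ of $C$ satisfies $E\,\delta(C,r)\le2^z\,\mathrm{cost}(C)$.
3. If $\delta(C,c)\le\delta(C,r)$, then $\delta(r,c)\le2^z\delta(C,r)/|C|$.

*Proof:* By convexity, $(a+b)^z\le(1-\lambda)^{1-z}a^z+\lambda^{1-z}b^z$ for $a,b\ge0$ and $0<\lambda<1$. Combine this with the triangle inequality for $\delta^{1/z}$. Taking $\lambda=\eta/(2z)$ gives the first assertion. Taking $\lambda=1/2$ and averaging over $C$ gives the other two. □

**Proposition 2 ([2]).** In an $\ell_2^2$ instance,
$$\mathrm{cost}(C)=\min E\sum_{x\in C}\|U_x-\overline U\|^2 .$$
The minimum is over all jointly distributed random points $(U_x)_{x\in C}$ in which $U_x$ has law $x$, and $\overline U$ is their average.

*Proof:* Given a center $c$, draw $Y$ from $c$, and then draw each $U_x$ from an optimal coupling conditioned on $Y$. This gives $\delta(C,c)=E\sum_x\|U_x-Y\|^2\ge E\sum_x\|U_x-\overline U\|^2$. Conversely, use the law of $\overline U$ as a center. □

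The next lemma is the argument of [9, Lemma 18], applied atom by atom. A reduction of the support is also the basis of [17], and we claim no novelty for this step. It tells us where the atoms of a good center may lie, but not what their masses are.

**Lemma 3.** In an $\ell_2^2$ instance, sample $x_1,\dots,x_q$ from $C$. Let $\Omega$ consist of all averages $(u_1+\dots+u_q)/q$ with $u_i$ an atom of $x_i$. The best center supported on $\Omega$ has expected cost at most $(1+1/q)\,\mathrm{cost}(C)$. Also, $E\,\delta(C,x_1)\le2\,\mathrm{cost}(C)$.

*Proof:* Take an optimal family $(U_x)$ from Proposition 2, independent of the sample, and put $Y=\frac1q\sum_iU_{x_i}\in\Omega$. Then
$$\sum_x\|U_x-Y\|^2=\sum_x\|U_x-\overline U\|^2+|C|\,\|Y-\overline U\|^2 .$$
Over the choice of the sample, the last term has mean $\frac1q\sum_x\|U_x-\overline U\|^2$. Use the law of $Y$, given the sample, as the center. When $q=1$, this law is $x_1$. □

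We now introduce the coordinates in which the masses will be learned. Fix a measure $r$, a finite set $\Omega$ of ground points containing its atoms, and a budget $B>0$.

**Definition 4.** Let $J$ consist of one dummy index and all pairs $(u,w)$, where $u$ is an atom of $r$ and $w\in\Omega\setminus\{u\}$. For $p\in\mathbb R^J$, set
$$\pi_p(u,w)=\frac{B\,p(u,w)}{D(u,w)^z}\quad(w\ne u),\qquad \pi_p(u,u)=r(u)-\sum_{w\ne u}\pi_p(u,w).$$
Let $P$ be the polytope of probability vectors $p$ on $J$ for which every $\pi_p(u,u)$ is nonnegative. For $p\in P$, define the measure $c_p$ by $c_p(w)=\sum_u\pi_p(u,w)$.

Thus $p(u,w)$ is the share of the budget spent on moving mass from $u$ to $w$. The map $p\mapsto c_p$ is affine.

**Lemma 5.** Every measure $c$ on $\Omega$ with $\delta(r,c)\le B$ equals $c_p$ for some $p\in P$. For all $p,p'\in P$,
$$\delta(c_p,c_{p'})\le2^{z-1}B\,\|p-p'\|_1 .$$

*Proof:* For the first assertion, read $p$ off an optimal coupling of $r$ and $c$, and put the unspent share on the dummy index.

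For the second, fix $u$. The vectors $\pi_p(u,\cdot)$ and $\pi_{p'}(u,\cdot)$ have the same total mass. Leave their common part in place, and couple the two remainders arbitrarily. A unit moved from $w$ to $w'$ costs at most $2^{z-1}(D(u,w)^z+D(u,w')^z)$. The cost for this $u$ is therefore at most
$$2^{z-1}\sum_w|\pi_p(u,w)-\pi_{p'}(u,w)|\,D(u,w)^z=2^{z-1}B\sum_{w\ne u}|p(u,w)-p'(u,w)| .$$
Summing over $u$ gives the bound. □

Let $L=2^z\Lambda B$. For a measure $x$ and any $p\in\mathbb R^J$, define the Lipschitz envelope
$$f_x(p)=\min_{p'\in P}\big\{\delta(x,c_{p'})+L\|p-p'\|_1\big\}.$$
Let $\hat p$ denote a point of $P$ nearest to $p$ in the $\ell_1$ norm. Linear programming computes $\hat p$, the value $f_x(p)$, and, from the dual solution, a subgradient of $f_x$ at $p$.

**Lemma 6.** The function $f_x$ is convex and $L$-Lipschitz in the $\ell_1$ norm. For $p\in P$ we have $f_x(p)\le\delta(x,c_p)$. For every $p\in\mathbb R^J$ we have $\delta(x,c_{\hat p})\le(1+\eta)f_x(p)$.

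*Proof:* The expression being minimized is jointly convex in $(p,p')$ and $L$-Lipschitz in $p$. This gives the first assertion, and taking $p'=p$ gives the second. For the third, let $p'$ attain the minimum. Then $\|\hat p-p'\|_1\le2\|p-p'\|_1$. By Proposition 1 and Lemma 5,
$$\delta(x,c_{\hat p})\le(1+\eta)\delta(x,c_{p'})+2^z\Lambda B\|p-p'\|_1\le(1+\eta)f_x(p).\qquad\square$$

## 3 Finding a Center from a Sample

Given $r$, $\Omega$ and $B$, the following *descent* applies the standard multiplicative weights method to the functions $f_x$. Put $\lambda=\eta^z$ and $T=\lceil\lambda^{-2}\ln(2|J|)\rceil$.

1. Let $p_1$ be uniform on $J$.
2. For $j=1,\dots,T$, sample $x_j$ from $C$ and compute a subgradient $g_j$ of $f_{x_j}$ at $p_j$. Let $p_{j+1}$ be the probability vector with $p_{j+1}(e)$ proportional to $p_j(e)(1-\lambda g_j(e)/L)$.
3. Return $c_{\hat p}$, where $p=\frac1T\sum_{j\le T}p_j$.

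**Lemma 7.** Let $c$ be any measure on $\Omega$ with $\delta(r,c)\le B$. Then
$$E\,\delta(C,c_{\hat p})\le(1+\eta)\,\delta(C,c)+O(\eta B|C|).$$

*Proof:* Write $c=c_{p^*}$ with $p^*\in P$. By Lemma 6, $\|g_j\|_\infty\le L$. The regret bound for multiplicative weights with losses in $[-1,1]$ and rate $\lambda\le1/2$ [6, Theorem 2.1] gives
$$\sum_j g_j\cdot(p_j-p^*)\le L\Big(\lambda T+\frac{\ln|J|}{\lambda}\Big)\le2\lambda LT .$$
The left side is at least $\sum_j(f_{x_j}(p_j)-f_{x_j}(p^*))$. Let $F$ be the average of $f_x$ over $x\in C$. Since $x_j$ is independent of $p_j$ and $F$ is convex, we get $E\,F(p)\le F(p^*)+2\lambda L$. Finally $\lambda L=O(\eta B)$, and Lemma 6 converts this into the stated bound. □

It remains to choose $r$, $\Omega$ and $B$. The *sampling procedure* does so as follows, using fresh samples in each step.

1. Sample $r$ from $C$, and put $r$ on the output list.
2. Sample $a=\lceil3\eta^{-z}\rceil$ members $x$ of $C$. Let $H$ be the largest of the values $\delta(x,r)$.
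3. In a metric instance, let $\Omega$ be the ground space. In an $\ell_2^2$ instance, build $\Omega$ by Lemma 3 with $q=\lceil1/\eta\rceil$, and add the atoms of $r$.
4. If $H>0$, run the descent with $B=2^jH$ for every integer $j$ such that $1/(10a)\le2^j\le2^{z+1}/\eta$. These runs share one sample. Add their results to the list.

**Theorem 8.** Let $0<\epsilon\le1/2$, and let $\eta$ be a sufficiently small constant multiple of $\epsilon$. The procedure outputs $O(\log(1/\epsilon))$ centers. With probability at least $1/2$, one of them satisfies $\delta(C,c)\le(1+\epsilon)\,\mathrm{cost}(C)$.

In an $\ell_2^2$ instance it uses $O(\epsilon^{-5}\log 2s)$ samples and time $d\,(2s)^{O(1/\epsilon)}$. In a metric instance it uses $O(\epsilon^{-2z}\log 2|\Omega|)$ samples and time $(|\Omega|/\epsilon)^{O(1)}$.

*Proof:* The resource bounds follow from $|J|\le1+s(s^q+s)$ and $|J|\le1+|\Omega|^2$, respectively.

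Let $o$ be an optimal center, $\Delta=\mathrm{cost}(C)/|C|$ and $G=\delta(C,r)/|C|$. By Proposition 1 and Markov's inequality, $G\le10\cdot2^z\Delta$ except with probability $1/10$. Fix such an $r$. If $G=0$, then $r$ is optimal. Otherwise let $A=\{x\in C:\delta(x,r)\ge\eta G\}$.

Suppose first that $|A|<\eta^z|C|$. We show that $r$ itself is good. Put $R_x=\delta(x,r)^{1/z}$ and $b=\delta(r,o)^{1/z}$, so that $b\le2G^{1/z}$ by Proposition 1. The triangle inequality and convexity give $\delta(x,o)\ge R_x^z-zbR_x^{z-1}$. Use this on $A$, use $\delta(x,r)<\eta G$ outside $A$, and apply Hölder's inequality:
$$G-\Delta\le\eta G+\frac{zb}{|C|}\sum_{x\in A}R_x^{z-1}\le\eta G+zb\,\eta\,G^{1-1/z}=O(\eta)\Delta .$$

Now suppose that $|A|\ge\eta^z|C|$. Then $H\ge\eta G$ except with probability $e^{-3}$, and $H\le10aG$ except with probability $1/10$. When both bounds hold, some budget tried in step 4 lies in $[2^zG,2^{z+1}G)$.

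Let $c$ be the best center supported on $\Omega$. In a metric instance it is optimal. In an $\ell_2^2$ instance, Lemma 3 and Markov's inequality for the excess cost give $\delta(C,c)\le(1+10\eta)\,\mathrm{cost}(C)$, except with probability $1/10$. Since $r$ is supported on $\Omega$, we have $\delta(C,c)\le\delta(C,r)$, and hence $\delta(r,c)\le2^zG$.

Lemma 7 therefore applies, with $B=O(\Delta)$. The excess cost of the resulting center is nonnegative and has mean $O(\eta)\,\mathrm{cost}(C)$. It exceeds ten times this bound with probability at most $1/10$. The failure probabilities add up to $4/10+e^{-3}<1/2$. □

## 4 A PTAS for Metric and $\ell_2^2$ Instances

A small cluster can be sampled only after most members of the larger clusters have been set aside. This idea appears in [9], and we use the halving form of it from [14, 1]. We include the analysis because our sample size is not constant and must enter the exponent linearly.

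Suppose a procedure takes $T$ samples from any sublist $C$ and returns at most $\ell$ centers. Suppose that, with probability at least $1/2$, one of them has $\delta(C,c)\le\gamma\,\mathrm{cost}(C)$. Let $\tau$ bound its running time, and also the time to evaluate $\delta(x,c)$ for a center that it returns. Put $\alpha=\epsilon/8$ and $R=\lceil2(k/\alpha)^T\ln4k\rceil$.

The algorithm keeps a list $U$ of unassigned inputs and a list $Z$ of centers, starting from $U=V$ and $Z=\emptyset$. It stops if $U$ is empty. Otherwise it returns the cheapest assignment of $U$ found in the following two ways.

1. If $|Z|<k$, run the procedure $R$ times on samples from $U$. For each center $c$ obtained, recurse with $c$ appended to $Z$.
2. If $Z\ne\emptyset$, take the $\lceil|U|/2\rceil$ members of $U$ with the smallest values of $\min_{c\in Z}\delta(x,c)$. Assign them to their nearest centers, and recurse on the rest.

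**Lemma 9.** With probability at least $3/4$, the assignment costs at most $(1+\epsilon)\gamma\,OPT$. The running time is $O(nk\tau)(4R\ell)^{k+1}$.

*Proof:* We follow one branch of the recursion. Along it, each center of $Z$ is attached to a different optimal cluster, which we then call *served*.

Suppose at least $\alpha|U|$ members of $U$ belong to unserved clusters. Then some unserved cluster $C_i^*$ has $|C_i^*\cap U|\ge\alpha|U|/k$. Put $A_i=C_i^*\cap U$. One run in step 1 draws all its samples from $A_i$ and succeeds with probability at least $(\alpha/k)^T/2$. So, except with probability $1/(4k)$, some run returns a center $c_i$ with
$$\delta(A_i,c_i)\le\gamma\,\mathrm{cost}(A_i)\le\gamma\,\mathrm{cost}(C_i^*).$$
Follow that branch and declare $C_i^*$ served. If fewer than $\alpha|U|$ members belong to unserved clusters, follow step 2. The total failure probability is at most $1/4$.

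For $x\in A_i$, put $w(x)=\delta(x,c_i)$. Such an input is eventually assigned at cost at most $w(x)$, and $W=\sum_xw(x)\le\gamma\,OPT$. Every other input is assigned while its cluster is unserved. Following [9], call these inputs *premature*.

At the $j$th halving, let $u_j=|U|$, and let $\theta_j$ be the largest cost among the inputs being assigned. The premature ones cost at most $\alpha u_j\theta_j$ in total. At least $u_j/2$ members of $U$ have cost at least $\theta_j$ to every center of $Z$. At least $u_j/4$ of those belong to served clusters, and so satisfy $w(x)\ge\theta_j$. Since $u_{j+1}\le u_j/2$, for every $\theta\ge0$ we have
$$\sum_{j:\,\theta_j>\theta}u_j\le8\,\big|\{x:w(x)>\theta\}\big| .$$
Integrating over $\theta$ gives $\sum_ju_j\theta_j\le8W$. Hence the premature inputs cost at most $8\alpha W=\epsilon W$.

Let $t(u,j)$ be the running time with $|U|=u$ and $j$ centers still available. Using linear time selection,
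$$t(u,j)\le R\ell\,t(u,j-1)+t(\lfloor u/2\rfloor,j)+O(Rk\tau u),$$
where the first term is absent for $j=0$. The successive sizes produced by the second term sum to at most $2u$. Induction on $j$ gives $t(u,j)=O(uk\tau)(4R\ell)^{j+1}$. □

**Theorem 10.** For every $k$ and $0<\epsilon\le1/2$, a solution of cost at most $(1+\epsilon)OPT$ can be found with probability at least $3/4$. The running time is $nd\,(2s)^{O(\epsilon^{-5}k\log(k/\epsilon))}$ for $\ell_2^2$ instances, and $n\,(2|\Omega|)^{O(\epsilon^{-2z}k\log(k/\epsilon))}$ for metric instances.

*Proof:* Apply Lemma 9 to the procedure of Theorem 8, with $\epsilon/3$ in place of $\epsilon$ in both. We have $\log R=O(T\log(k/\epsilon))$. In an $\ell_2^2$ instance the centers have $(2s)^{O(1/\epsilon)}$ atoms, so $\tau=d\,(2s)^{O(1/\epsilon)}$. In a metric instance $\tau=(|\Omega|/\epsilon)^{O(1)}$. □

**Corollary 11.** For fixed $k$ and $z$ there is a randomized PTAS for measures on Euclidean $\mathbb R^d$ with unrestricted centers, where $d$ is part of the input.

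*Proof:* Shenmaier [20] proves the following for fixed $\epsilon$. Given a finite $A\subset\mathbb R^d$, one can compute in polynomial time a set $\Omega$ such that every $y\in\mathbb R^d$ has a $y'\in\Omega$ with $\|a-y'\|\le(1+\epsilon)\|a-y\|$ for all $a\in A$. Let $A$ be the set of input atoms. Moving each atom $y$ of each center to $y'$ multiplies the cost by at most $(1+\epsilon)^z$. Now apply Theorem 10 on $A\cup\Omega$, after rounding the distances up to nearby rationals and taking shortest paths. □

**Proposition 12.** For $\ell_2^2$ instances, ratio $2+\epsilon$ can be attained with probability at least $3/4$ in time $(k/\epsilon)^{O(k/\epsilon)}nd\,s^{O(1)}$.

*Proof:* By Lemma 3 and Markov's inequality for the excess cost, a random $x\in C$ has $\delta(C,x)>(2+\epsilon)\,\mathrm{cost}(C)$ with probability at most $1/(1+\epsilon)$. Apply Lemma 9 to the procedure that simply lists $\lceil2/\epsilon\rceil$ samples, and rescale $\epsilon$. □

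## 5 Lower Bounds for $\ell_2^2$ Instances in $\mathbb R^3$

All our lower bounds come from one construction. Let $\mathcal F_1,\dots,\mathcal F_t$ be families of nonempty sets, each family covering $[n]$. For $C\subseteq[n]$, put
$$\mathrm{cov}(C)=\frac1t\sum_{j=1}^t\max_{S\in\mathcal F_j}|S\cap C| .$$
Fix $\eta\le1/4$ with $1/\eta$ an integer.

Form a graph with a vertex $(i,j)$ for each $i\in[n]$ and $j\in[t]$, and a vertex $(S,j)$ for each $S\in\mathcal F_j$. Join $(i,j)$ to $(S,j)$ when $i\in S$, and call $i$ the *owner* of this edge. Place the $M$ vertices at the points $(a,a^2,a^3)$, $a=1,\dots,M$, and draw the edges as segments. No four vertices are coplanar, and all distances are at most $W=2M^3$. Put
$$\rho=\frac{\eta}{3W^2},\qquad K=\Big\lceil\frac{16}{\eta\rho^2}\Big\rceil .$$

The squared length of an edge $e$ is an integer. Let $K_e$ be $K$ times this integer, and divide $e$ into $K_e$ equal steps. Each step has squared length $1/(KK_e)$. Let $\Gamma$ be the set of vertices and division points.

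The measure $x_i$ puts one unit of mass on every point of $\Gamma$, and a second unit on each of $(i,1),\dots,(i,t)$. A unit is $1/(|\Gamma|+t)$. We identify $i$ with $x_i$, and put $\kappa=t/(K(|\Gamma|+t))$. The construction takes time polynomial in $M$ and $1/\eta$.

The *zone* of a vertex consists of the initial $\eta$ fraction of each edge leaving it.

**Fact 13.** A subset of $\Gamma$ of diameter at most $2\rho$ lies on one edge or in one zone.

*Proof:* The vertices have integer coordinates. Hence the lines of two edges without a common endpoint are at distance at least $1/W^2$. If two edges share an endpoint, a point of one that is outside the zone of that endpoint is at distance at least $\eta/W$ from the other. Both bounds exceed $2\rho$.

So if the subset has a point outside all zones, it lies on the edge of that point. The same bounds separate points of different zones that lie on different edges. The two zones on a single edge are at distance at least $1/2$. □

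**Lemma 14.** Let $C\subseteq[n]$ be nonempty.

1. If every family has a set containing $C$, then $\mathrm{cost}(C)\le\kappa|C|$.
2. In all cases, $\mathrm{cost}(C)\ge\kappa\big((2-6\eta)|C|-\mathrm{cov}(C)-24\sqrt{|C|}\big)$.

*Proof:* Suppose $C\subseteq S_j\in\mathcal F_j$ for all $j$. Take the center with one unit on each point of $\Gamma$ and a second unit on each $(S_j,j)$. To reach it from $x_i$, move one unit across every step of the edge from $(i,j)$ to $(S_j,j)$, for each $j$. The squared steps of an edge sum to $1/K$, so this costs $\kappa$.

For the second assertion we construct dual potentials. Put $m=|C|$ and $p_j=\max_{S\in\mathcal F_j}|S\cap C|/m$. For $i\in C$, define $\phi_i$ on the vertices by
$$\phi_i(i,j)=2-p_j,\qquad \phi_i(S,j)=1\ \text{ if } i\in S,$$
and $\phi_i=0$ at all other vertices. Extend $\phi_i$ to be constant on each zone and linear on the rest of each edge. Let $\psi_i=(1-2\eta)\phi_i/K$, and let $\bar\psi$ be the average of the $\psi_i$ over $C$.

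Two points of $\Gamma$ that are $a$ steps apart on $e$ have squared distance $a^2/(KK_e)\ge a/(KK_e)$. Consequently, if a linear combination of the $\phi_i$ differs by at most $b$ between the ends of $e$, the same combination $\psi$ of the $\psi_i$ satisfies
$$|\psi(u)-\psi(u')|\le b\,\|u-u'\|^2\qquad(u,u'\in\Gamma\cap e).\tag{1}$$

Let $e$ join $(i_0,j)$ to $(S,j)$, and put $g_i=\phi_i(i_0,j)-\phi_i(S,j)$. For $i\ne i_0$, the value $g_i$ is $-1$ if $i\in S$ and $0$ otherwise. If $i_0\in C$, then $g_{i_0}=1-p_j$ is the largest of the $g_i$, and their average is at least $-p_j$. Thus (1) holds

- with $b=1$ for $\psi_i-\psi_{i'}$, when $i,i'\ne i_0$;
- with $b=2$ for $\psi_{i_0}-\psi_i$;
- with $b=1$ for $\psi_{i_0}-\bar\psi$.

We claim that for all points $u_i\in\Gamma$ ($i\in C$) and all $y\in\mathbb R^3$,
$$\sum_{i\in C}(\psi_i-\bar\psi)(u_i)\le\Big(1+\eta+\frac{11}{\sqrt m}\Big)Q,\qquad\text{where } Q=\sum_{i\in C}\|u_i-y\|^2 .\tag{2}$$
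Let $v$ be a point of $\Gamma$ nearest to $y$. Then
$$\|v-y\|^2\le Q/m,\qquad\|u_i-v\|\le2\|u_i-y\| .\tag{3}$$

Replace by $v$ each $u_i$ with $\|u_i-v\|>\rho$. This does not increase $Q$. It changes the $i$th term on the left of (2) by at most $4/K\le\eta\rho^2/4\le\eta\|u_i-y\|^2$. So it suffices to prove (2) without the term $\eta$, when all the $u_i$ are within $\rho$ of $v$.

By Fact 13, these points and $v$ lie in one zone or on one edge. In a zone the potentials are constant, and the left side of (2) is zero. On an edge with owner $i_0$, write the left side as a sum over unordered pairs:
$$\frac1m\sum_{\{i,i'\}}\big[(\psi_i-\psi_{i'})(u_i)-(\psi_i-\psi_{i'})(u_{i'})\big].$$
By (1), the pairs avoiding $i_0$ contribute at most
$$\frac1m\sum_{\{i,i'\}\not\ni i_0}\|u_i-u_{i'}\|^2\le\sum_{i\ne i_0}\|u_i-y\|^2 .$$
If $i_0\in C$, add and subtract $(\psi_{i_0}-\psi_i)(v)$ in each remaining pair. These pairs then contribute
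$$(\psi_{i_0}-\bar\psi)(u_{i_0})-(\psi_{i_0}-\bar\psi)(v)+\frac1m\sum_i\big[(\psi_{i_0}-\psi_i)(v)-(\psi_{i_0}-\psi_i)(u_i)\big].$$
By (1) and (3), this is at most
$$\|u_{i_0}-v\|^2+\frac{8Q}m\le\|u_{i_0}-y\|^2+\frac{2Q}{\sqrt m}+\frac{9Q}m .$$
Adding the two contributions proves (2).

Now apply (2) to an optimal family $(U_i)$ from Proposition 2, with $y=\overline U$, and take expectations. The mean of $Q$ is $\mathrm{cost}(C)$. On the left, the mass common to all the $x_i$ cancels, because $\sum_i(\psi_i-\bar\psi)=0$. At the vertex $(i,j)$ we have $\bar\psi=\psi_i/m$. The mean of the left side is therefore
$$\frac{(1-2\eta)(m-1)}{K(|\Gamma|+t)}\sum_j(2-p_j)=\kappa(1-2\eta)\Big(1-\frac1m\Big)\big(2m-\mathrm{cov}(C)\big).$$
It follows that $\mathrm{cost}(C)\ge\kappa(1-3\eta-12/\sqrt m)(2m-\mathrm{cov}(C))$, which implies the assertion. □

Our first application shows that the sample size in Theorem 8 has the right dependence on $s$.

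**Theorem 15.** For every $0<\epsilon<1$ there are $\beta>0$ and infinitely many $s$ with the following property. Consider any procedure that takes at most $\beta\log s$ samples from a list $C$ of $s$-atom measures on $\mathbb R^3$, and outputs at most $s^\beta$ centers. For some $C$, with probability at least $3/4$, every output $c$ has $\delta(C,c)>(2-\epsilon)\,\mathrm{cost}(C)$.

*Proof:* Take $\eta<\epsilon/10$, $b=1/\eta$, a prime $q\ge b^2$, and a large even $h$. Apply the construction with $t=1$ to the affine hyperplanes of $\mathbb F_q^h$. Then $s=|\Gamma|=q^{\Theta(h)}$. Each hyperplane $S$ has $m=q^{h-1}$ points, and $\mathrm{cost}(S)\le\kappa m$.

Suppose that one center has ratio at most $2-\epsilon$ for $b$ different hyperplanes. Their union $C$ has $\mathrm{cost}(C)\le(2-\epsilon)\kappa bm$. Two hyperplanes share at most $m/q$ points, so $|C|\ge(1-\eta)bm$. Also $\mathrm{cov}(C)\le m=\eta bm$. For large $h$, Lemma 14 gives $\mathrm{cost}(C)\ge(2-10\eta)\kappa bm$, a contradiction.

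Now let the list be a uniformly random hyperplane. Given at most $h/2$ samples, it is uniform among the hyperplanes containing them, of which there are at least $q^{h/2}$. So $q^{h/4}$ centers succeed with probability at most $bq^{-h/4}$, which tends to zero. Choose $\beta$ so that $\beta\log s\le h/2$ and $s^\beta\le q^{h/4}$. □

For the running time we use two results of Manurangsi as black boxes. Randomized Gap-ETH asserts that for some $\theta>0$, no randomized $2^{o(\nu)}$ time algorithm distinguishes satisfiable 3CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment violates a $\theta$ fraction of the clauses.

**Theorem 16 ([16]).** Assume randomized Gap-ETH. For every $\theta>0$ and every function $f$, no randomized algorithm performs either of the following tasks on inputs of size $N$.

1. Given a set system and $k$, decide in time $f(k)N^{o(k)}$ whether some $k$ sets cover all elements, or every $k$ sets cover at most a $1-1/e+\theta$ fraction of them.
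2. Given binary constraints on $h$ variables, with every variable in the same number of constraints, decide in time $f(h)N^{o(h)}$ whether some labeling satisfies all the constraints, or every labeling satisfies at most a $\theta$ fraction of them.

The second statement is the hardness of biregular label cover in [16], with right degree two and weak agreement soundness. Each right vertex is read as a constraint between its two neighbors.

**Theorem 17.** Assume randomized Gap-ETH, and fix $\epsilon>0$ and any function $f$. For $\ell_2^2$ instances in $\mathbb R^3$, no randomized algorithm attains

1. ratio $1+1/e-\epsilon$ in time $f(k)(ns)^{o(k)}$, or
2. ratio $2-\epsilon$ in time $f(k)(ns)^{o(\log k)}$.

This holds even if the algorithm outputs only a partition.

*Proof:* Take $\eta<\epsilon/11$. In both reductions we arrange that $n\ge k(24/\eta)^2$. Since $\sum_i\sqrt{|C_i|}\le\sqrt{kn}$, Lemma 14 shows that every partition satisfies
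$$\sum_i\mathrm{cost}(C_i)\ge\kappa\Big((2-7\eta)n-\sum_i\mathrm{cov}(C_i)\Big).$$
Positive instances will have $OPT\le\kappa n$. On those, an algorithm with ratio $\gamma$ returns a partition with
$$\sum_i\mathrm{cov}(C_i)\ge(2-\gamma-7\eta)n.\tag{4}$$
Condition (4) can be checked in polynomial time. It remains to ensure that no partition of a negative instance satisfies it.

For the first assertion we start from maximum coverage, as in [10]. Take a set system from Theorem 16 with $\theta=\eta$, and set $t=1$. We may assume that the sets cover the universe. Replicate all elements equally until $n$ is large enough. A cover by $k$ sets gives $OPT\le\kappa n$. In a negative instance, $\sum_i\mathrm{cov}(C_i)\le(1-1/e+\eta)n$ for every partition, so (4) fails for $\gamma=1+1/e-\epsilon$.

For the second assertion, put $q=\lceil4e/\eta\rceil$, and choose an integer $\ell$ with $2^{-\eta\ell/2}\le\eta/q$. Take a system of $t$ constraints on $h$ variables from Theorem 16, with $\theta=\eta/\ell^2$. Each variable occurs in $\Delta=2t/h$ constraints. Set $k=q^h$.

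A *coloring* gives one of $q$ colors to every pair $(v,a)$ of a variable and a label. A *literal* $(v,a,\sigma)$ states that $(v,a)$ has color $\sigma$. The universe consists of $n$ independent random colorings. Let the $j$th constraint be on $v$ and $v'$. For each pair of labels $(a,a')$ that satisfies it, and each pair of colors $(\sigma,\sigma')$, the family $\mathcal F_j$ contains the set of colorings in which $(v,a,\sigma)$ and $(v',a',\sigma')$ both hold. Empty sets are omitted from the graph. We may assume that every constraint has a satisfying pair, so that each family covers the universe.

If a labeling $(a_v)$ satisfies all constraints, group the colorings by the colors of the $h$ pairs $(v,a_v)$. There are at most $k$ groups, and each lies in a set of every family. Hence $OPT\le\kappa n$.

Consider a negative instance. Fix a choice of one set from each family, specified by its two literals. The *weight* of a literal is the number of chosen sets that use it. Call a literal *heavy* if its weight exceeds $\Delta/\ell$, and *light* otherwise. Each variable has fewer than $\ell$ heavy literals. Label each variable according to a random one of its heavy literals, if it has any. A constraint whose chosen set has two heavy literals is then satisfied with probability at least $\ell^{-2}$. So there are at most $\ell^2\theta t=\eta t$ such sets.

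Let $Z$ be the total weight of the light literals that hold in a random coloring. It is a sum of independent terms in $[0,\Delta/\ell]$, one for each pair $(v,a)$. Its mean is at most $2t/q\le\eta t/(2e)$. The Chernoff bound gives
$$\Pr[Z\ge\eta t]\le2^{-\eta t\ell/\Delta}=2^{-\eta\ell h/2}\le\eta/k .$$
Thus a random coloring lies in more than $2\eta t$ chosen sets with probability at most $\eta/k$.

There are at most $(Nq)^{2t}$ choices of sets. Take $n$ to be the least integer that is at least $k(24/\eta)^2$ and at least $(3k/\eta)(2t\ln(Nq)+3)$. Apply the Chernoff bound again, and then a union bound. With probability at least $9/10$, for every choice, at most $2\eta n/k$ elements lie in more than $2\eta t$ chosen sets. In that event $\mathrm{cov}(C)\le2\eta|C|+2\eta n/k$ for all $C$. Every partition then has $\sum_i\mathrm{cov}(C_i)\le4\eta n$, so (4) fails for $\gamma=2-\epsilon$.

Finally, the instance has $ns=(kN)^{O(1)}$ and $\log k=\Theta(h)$. A running time of $f(k)(ns)^{o(\log k)}$ would contradict Theorem 16. □
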